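\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf{1}}
\newcommand{\wf}{\widehat f}
\newcommand{\F}{\mathcal{F}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}

\title{XGBoost is not minimax optimal over its own function class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
XGBoost is a greedy method for penalized least squares over sums of regression trees. Ki and Guntuboyina proved that exact least squares over such sums, with bounded total leaf weight, attains the minimax rate $n^{-2/3}$ up to logarithmic factors. They asked whether the algorithm itself does. We show that it does not, already for two covariates and any tree depth $s\geq 2$. There is a bounded design density for which XGBoost, run to convergence, has worst-case squared error at least $n^{-3/5}$ up to logarithmic factors, whatever the learning rate and the $\ell_1$ and $\ell_2$ penalties. For discrete covariates we obtain the lower bound $n^{-1/2}$ under every stopping rule, while least squares keeps its rate. A polynomial gap remains if an oracle selects the tuning parameters from a grid of moderate size. The proofs show that the noise shields most of the design from greedy splits until a substantial part of it has been fitted.
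\end{abstract}

\section{Introduction}

Gradient boosted trees \cite{Fri01}, and XGBoost \cite{CG16} in particular, are among the most successful methods for tabular data. The fitted function is a sum of shallow trees, and large leaf weights are penalized. The penalized criterion is, however, never minimized exactly. Trees are added one at a time, and each tree is grown one split at a time.

Ki and Guntuboyina \cite{KG26} identified the function class behind this criterion. It is closely related to the functions of bounded Hardy-Krause variation, cf.\ \cite{BL19,FGS21}. For $d$ covariates with a bounded, compactly supported density and trees of depth $s$, they showed that the constrained least squares estimator has risk
\begin{align}\label{eq.KG}
O\big(n^{-2/3}(\log n)^{4(\min(s,d)-1)/3}\big),
\end{align}
and that the exponent $2/3$ cannot be improved. They left as an open problem whether the XGBoost algorithm is minimax optimal over the same class.

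We answer this question in the negative. As in \cite{KG26}, we first leave the number of trees unrestricted and regularize by the penalty. For $d=2$, every $s\geq2$ and one fixed design density bounded by $25$, no choice of the learning rate and the penalties gives a worst-case rate better than $n^{-3/5}$, up to logarithmic factors. We then allow early stopping at an arbitrary time, which may depend on the data and on the regression function. For a discrete design the worst-case rate is then no better than $n^{-1/2}$. Both bounds hold with probability arbitrarily close to one. The regression function is a single $2\times2$ checkerboard on a small square.

It is well known that a greedy tree can overlook a checkerboard. Such patterns lead to inconsistent random forests in \cite{BDL08}, and to lower bounds for greedy trees and forests with many binary covariates in \cite{TKB24}. Boosting is harder to mislead, since it can grow arbitrarily many trees on changing residuals, and a single split caused by the noise may reveal the pattern. Our main task is therefore to control where these splits occur over the whole run.

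Positive results on boosting concern linear base learners \cite{BY03} or steps that are nearly optimal over the entire dictionary \cite{ZY05,BCDD08}. Lower bounds for matching pursuit, such as \cite{KS23}, use specially constructed dictionaries and no noise. None of these results determines the rate for greedily grown trees.

Section \ref{sec.alg} describes the function class and the algorithm, and Section \ref{sec.des} introduces the designs. The main results are stated in Section \ref{sec.main}. In Section \ref{sec.hide} we show how an interaction can be hidden. The remaining proofs are collected in Section \ref{sec.proofs}.

\emph{Notation:} A function is identified with its vector of values at the sample points when we write $\langle g,h\rangle=\sum_i g(X_i)h(X_i)$ and $\|g\|^2=\langle g,g\rangle$. These sums are not normalized. We set $\|g\|_P^2=\int g^2\,dP$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend at most on the quantities $s,V,\delta$ introduced below.

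\section{Tree boosting for function estimation}\label{sec.alg}

We observe
\begin{align*}
Y_i=f_0(X_i)+\eps_i,\qquad i=1,\ldots,n,
\end{align*}
where the $X_i=(X_{i1},X_{i2})$ are independent with distribution $P$ on $[0,1]^2$. The $\eps_i$ are independent standard normal and independent of the covariates. The depth $s\geq2$ is fixed throughout.

\subsection{Sums of trees}

A \emph{box} is a finite intersection of half-planes $\{x_\nu<u\}$ and $\{x_\nu\geq u\}$ with $\nu\in\{1,2\}$. A \emph{part} of a box is its intersection with one such half-plane. The leaves of a tree of depth $s$ are boxes defined by at most $s$ half-planes.

\begin{defi}[Sum-of-trees class]
For $V>0$, let $\F(V)$ consist of all finite sums $\sum_\ell w_\ell\1_{A_\ell}$ with $\sum_\ell|w_\ell|\leq V$, where each $A_\ell$ is a box defined by at most $s$ half-planes.
\end{defi}

The class in \cite{KG26} also contains infinite sums and an unpenalized constant. Hence \eqref{eq.KG} holds uniformly over $\F(V)$, and lower bounds over $\F(V)$ apply to their class.

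\subsection{The XGBoost algorithm}

The tuning parameter $\theta=(\eta,\alpha,\lambda)$ consists of a learning rate $\eta\in(0,1]$, an $\ell_1$ penalty $\alpha\geq0$ and an $\ell_2$ penalty $\lambda\geq0$. Given the current fit $\wf_t$ and a set $A$, put
\begin{align*}
G(A)=\sum_{i:X_i\in A}\big(Y_i-\wf_t(X_i)\big),\qquad H(A)=\#\{i:X_i\in A\},
\end{align*}
and $q(A,w)=2wG(A)-2\alpha|w|-(H(A)+\lambda)w^2$. The maximizer and the maximum of $q(A,\cdot)$ are the \emph{weight} and the \emph{score}
\begin{align*}
w(A)=\operatorname{sign}(G(A))\frac{(|G(A)|-\alpha)_+}{H(A)+\lambda},\qquad
\phi(A)=\frac{(|G(A)|-\alpha)_+^2}{H(A)+\lambda}.
\end{align*}
Both are set to zero if $H(A)=0$. A \emph{candidate split} of $A$ divides it into $A_-=A\cap\{x_\nu<\tau\}$ and $A_+=A\setminus A_-$. Here $\tau$ is the midpoint of two consecutive distinct $\nu$-th coordinates of the sample points in $A$.

\medskip
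\noindent\textbf{Algorithm 1} (XGBoost). Let $\wf_0$ be zero or the sample mean of the responses. In round $t=0,1,\ldots$ do the following.
\begin{enumerate}
\item Start with the root $\R^2$, which has depth zero.
\item For each node $A$ of depth less than $s$, find the candidate split that maximizes $\phi(A_-)+\phi(A_+)$, breaking ties by a fixed ordering of the pairs $(\nu,\tau)$. Perform this split if its value exceeds $\phi(A)$. Nodes that are not split are leaves.
\item With $\mathcal L_t$ the set of leaves, put $\wf_{t+1}=\wf_t+\eta\sum_{A\in\mathcal L_t}w(A)\1_A$.
\end{enumerate}

This is the exact greedy method of \cite{CG16} for squared loss, with the $\ell_1$ penalty of the software and without subsampling. As in \cite{KG26}, the penalty on the number of leaves is kept at its default value zero. We write $\wf_t^{\,\theta}$ if the tuning parameter matters. Define
\begin{align*}
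S_t=\sum_{A\in\mathcal L_t}\phi(A),\qquad
V_t=\eta\sum_{t'<t}\sum_{A\in\mathcal L_{t'}}|w(A)|,\qquad
D_t=\|Y\|^2-\|Y-\wf_t\|^2,
\end{align*}
where the weight and score of a leaf refer to the round in which it is grown. Notice that $D_t=2\langle Y,\wf_t\rangle-\|\wf_t\|^2$ and $D_0\geq0$.

\begin{lem}\label{lem.basic}
\begin{itemize}
\item[(i)] $D_{t+1}-D_t\geq\eta S_t+2\alpha(V_{t+1}-V_t)$.
\item[(ii)] In round $t$, every part $A'$ of a node of depth less than $s$ satisfies $|G(A')|\leq\alpha+\sqrt{S_t(H(A')+\lambda)}$.
\item[(iii)] For every strip $B=[u,u')\times\R$, we have $\limsup_{t\to\infty}|G(B)|\leq2\alpha$.
\end{itemize}
\end{lem}

\begin{proof}
On a leaf, $wG=\alpha|w|+\phi$ and $w^2H\leq\phi$. The update therefore lowers the residual sum of squares on this leaf by $2\eta wG-\eta^2w^2H\geq2\eta\alpha|w|+\eta\phi$. This gives (i).

Every performed split increases the sum of the scores. For a node $A$ of depth less than $s$, the scores of the leaves contained in $A$ thus add up to at least $\phi(A)$, and to at least the value of any candidate split of $A$. Hence $\phi(A')\leq S_t$, which gives (ii).

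By (i), $\eta\sum_tS_t\leq\|Y\|^2$, so $S_t\to0$. A strip is the difference of two parts of the root, and (iii) follows from (ii).
\end{proof}

The next lemma is a version of the classical optimality condition for a split, cf.\ \cite{Cho91}. Its conclusion does not involve the tuning parameters.

\begin{lem}\label{lem.split}
Suppose that the algorithm splits $A$ at $(\nu,\tau)$, and let $A_u=A\cap\{x_\nu<u\}$. There are $\kappa\in\{-1,1\}$ and $\beta\in\R$ such that $u\mapsto\kappa G(A_u)+\beta H(A_u)$ is maximal at $u=\tau$.
\end{lem}

\begin{proof}
Let $w_\pm=w(A_\pm)$ and $F(u)=q(A_u,w_-)+q(A\setminus A_u,w_+)$. For all $u$,
\begin{align*}
F(u)\leq\phi(A_u)+\phi(A\setminus A_u)\leq F(\tau).
\end{align*}
If $H(A_u)=0$, then $F(u)\leq\phi(A)<F(\tau)$, so $F$ is not constant. Up to an additive constant, $F(u)$ equals $2(w_--w_+)G(A_u)-(w_-^2-w_+^2)H(A_u)$. Thus $w_-\neq w_+$, and we divide by $2|w_--w_+|$.
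\end{proof}

\section{Block designs}\label{sec.des}

\begin{defi}[Block design]
Consider at most countably many intervals $I=[z,z')\subset[0,1]$ such that the distance from $I$ to any other interval exceeds $|I|$. The squares $I\times I$ are called blocks. A distribution on their union is a block design if, conditionally on each block, the two coordinates are independent and each falls into the left half of $I$ with probability $1/2$.
\end{defi}

Both coordinates put the blocks in the same order. The \emph{checkerboard} on $Q=I\times I$ is
\begin{align*}
\chi_Q(x)=\psi(x_1)\psi(x_2),\qquad
\psi(u)=\1(u\geq z)-2\cdot\1\big(u\geq\tfrac{z+z'}2\big)+\1(u\geq z').
\end{align*}
Multiplying out, as for the tensor hat functions in \cite{ES19}, gives nine quadrant indicators with total absolute weight $16$. Hence $a\chi_Q\in\F(V)$ for $0\leq a\leq V/16$. Since $\int\chi_Q\,dP=0$,
\begin{align}\label{eq.miss}
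\|g-a\chi_Q\|_P^2\geq a^2P(Q)\quad\text{whenever $g$ is constant on $Q$.}
\end{align}

\begin{lem}\label{lem.gap}
Let $Q$ be a block containing at least one sample point. If no split of a tree in Algorithm 1 separates the sample points of $Q$, then $Q$ is contained in a leaf.
\end{lem}

\begin{proof}
Let a node containing $Q=I\times I$ be split at $\tau=(u+u')/2$, where $u<u'$ are consecutive coordinates in the node. Suppose that $\tau\in I$ and that all sample points of $Q$ lie below $\tau$. Then $u\in I$, and $u'$ belongs to another interval. Thus $u'>\sup I+|I|$ and $\tau>\sup I$, a contradiction. The other side is symmetric. So $\tau\notin I$, and one child contains $Q$.
\end{proof}

\textbf{The continuous design $P_*$:} For $k\geq1$, generation $k$ consists of $N_k=\lceil2^k/k^2\rceil$ intervals of length $2^{-k}/16$. Each is the middle third of a slot. The slots are placed side by side, starting at zero, one generation after the other. Their total length is at most $\frac3{16}\sum_k(k^{-2}+2^{-k})<1/2$. We add the block $Q_*=[4/5,1)^2$ and let $P_*$ be uniform on the union of all blocks. Its density is at most $25$. A block of generation $k$ has probability $\rho4^{-k}$ for an absolute constant $\rho>0$.

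\textbf{The discrete design $P^{(n)}$:} Divide $[0,1)$ into $N=\lceil\sqrt n\rceil$ equal slots and take their middle thirds. In each block, mark the centers of the four quarters. Let $P^{(n)}$ be uniform on these $4N$ atoms.

\section{XGBoost vs.\ least squares}\label{sec.main}

In the following, $\Theta$ is a nonempty finite set of tuning parameters. It may depend on $n$, $V$ and the design, but not on the data. Taking the minimum of the loss over $\Theta$ covers every rule that selects from this grid, including cross-validation.

\subsection{Regularization by the penalty}

\begin{thm}\label{thm.cont}
Let $P=P_*$, $s\geq2$, $V>0$ and $\delta\in(0,1)$. There are $c>0$ and $n_0$, depending only on $s,V,\delta$, with the following property. For every $n\geq n_0$ and every $\Theta$ with $|\Theta|\leq n^{1/20}$, there is $f_0\in\F(V)$ such that, with probability at least $1-\delta$,
\begin{align*}
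\min_{\theta\in\Theta}\ \liminf_{t\to\infty}\ \|\wf_t^{\,\theta}-f_0\|_P^2\geq\frac{c\,n^{-3/5}}{|\Theta|\log^4n}.
\end{align*}
On the same event, the bound holds at every time $t$ for those $\theta\in\Theta$ with $\alpha\geq n^{3/10}\log n$.
\end{thm}

The design $P_*$ satisfies the assumptions of \eqref{eq.KG}, so the minimax risk is $O(n^{-2/3}\log^{4/3}n)$. With a single tuning parameter, XGBoost loses at least a factor $n^{1/15}$ up to logarithms. Since $3/5+1/20<2/3$, the loss is polynomial for all admissible grids.

The exponent can be understood as follows, ignoring logarithms. With penalty $\alpha$, the algorithm fits the noise on about $n/\alpha^2$ strips. This causes a squared error $\alpha^{-2}$ and uses total leaf weight $n/\alpha^3$. Before a block with $m$ sample points can be split, weight of order $m^{-1/2}$ must be spent near it. A bounded density has room for $\sqrt{n/m}$ such blocks, so most of them are never split if $m\ll\alpha^3/\sqrt n$. A checkerboard on one of them causes the error $m/n$. The two errors balance at $\alpha=n^{3/10}$.

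\subsection{Regularization by early stopping}

In practice one often takes $\alpha=0$ and limits the number of rounds. The next result covers all penalties and all stopping rules.

\begin{thm}\label{thm.disc}
Let $P=P^{(n)}$, $s\geq2$, $V>0$ and $\delta\in(0,1)$. There are $c,C>0$ and $n_0$, depending only on $s,V,\delta$, such that the following holds for $n\geq n_0$.
\begin{itemize}
\item[(i)] Any least squares estimator $\widetilde f$ over $\F(V)$ satisfies
\begin{align*}
\sup_{f_0\in\F(V)}\E\|\widetilde f-f_0\|_P^2\leq Cn^{-2/3}\log n.
\end{align*}
\item[(ii)] For every $\Theta$ with $|\Theta|\leq n^{1/20}$, there is $f_0\in\F(V)$ such that, with probability at least $1-\delta$,
\begin{align*}
\min_{\theta\in\Theta}\ \inf_{t\geq0}\ \|\wf_t^{\,\theta}-f_0\|_P^2\geq\frac{c\,n^{-1/2}}{|\Theta|^2}.
\end{align*}
\end{itemize}
\end{thm}

We do not claim that $3/5$ and $1/2$ are the exact worst-case exponents of the algorithm. The theorems also leave open two further settings: densities bounded away from zero on the whole square, and bounded densities combined with a small $\ell_1$ penalty and early stopping.

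\section{Hidden interactions}\label{sec.hide}

Fix a block design, a number $m>0$ and integers $0=r_0<r_1<\ldots<r_s=R$. A \emph{window} $W$ consists of $L=2R+1$ consecutive blocks $Q_j=I_j\times I_j$, $|j|\leq R$, each of probability $m/n$. Its \emph{target} is $Q_0$. Let $z=\inf I_0$, and let $J_r$ be the smallest closed interval containing $I_{-r},\ldots,I_r$. For $u\in J_R$, put
\begin{align*}
Z_\nu(u)=\frac1{\sqrt m}\Big(\sum_{i:X_{i\nu}<u}Y_i-\sum_{i:X_{i\nu}<z}Y_i\Big).
\end{align*}
Only sample points of $W$ contribute to this difference. We call $W$ \emph{regular} if each of its blocks contains between $m/2$ and $2m$ sample points.

\begin{defi}[Guarded window]\label{def.guard}
A regular window is guarded with margin $b>0$ for the response vector $Y$ if, for all $k\in\{1,\ldots,s\}$, $\nu\in\{1,2\}$ and $\kappa\in\{-1,1\}$, there are $u'<z<u''$ in $J_{r_k}$ with
\begin{align*}
\min\big(\kappa Z_\nu(u'),\kappa Z_\nu(u'')\big)>b+\max_{u\in J_{r_{k-1}}}|Z_\nu(u)|.
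\end{align*}
\end{defi}

The points $u'$ and $u''$ then lie outside $J_{r_{k-1}}$, on opposite sides. Pure noise typically has this property.

\begin{lem}\label{lem.guard}
For every $\delta>0$ there are $r_1,\ldots,r_s$, depending only on $s$ and $\delta$, such that the following holds. Conditionally on any covariates for which $W$ is regular, $W$ is guarded with margin $3$ for $Y=\eps$ with probability at least $1-\delta$.
\end{lem}

\begin{proof}
Suppose that $r_{k-1}$ has been chosen. Apply Kolmogorov's inequality for both coordinates and on both sides of $z$. The maximum of $|Z_1|$ and $|Z_2|$ on $J_{r_{k-1}}$ exceeds a number $B$ with probability at most $8(r_{k-1}+1)/B^2$. Choose $B$ so that this is at most $\delta/(2s)$.

At the endpoints of the intervals $I_j$, the functions $Z_1$ and $Z_2$ agree. On either side of $z$, these values are distributed as a Brownian motion observed at times with spacings in $[1/2,2]$. Within $J_r$ the times reach at least $r/2$. With probability tending to one as $r\to\infty$, a Brownian motion on $[0,r/2]$ exceeds $r^{1/3}$, falls below $-r^{1/3}$, and varies by at most $\log r$ on every interval of length two. For large $r_k>r_{k-1}$, with probability at least $1-\delta/(2s)$, the observed values on both sides therefore exceed $B+3$ and fall below $-B-3$. A union bound over $k$ completes the proof.
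\end{proof}

From now on we use these radii and set
\begin{align*}
v=\frac1{2L\sqrt m}.
\end{align*}
A box \emph{cuts} $W$ if it contains some but not all sample points of $W$. A box with sample points on both sides of $W$ contains $W$. Consequently,
\begin{align}\label{eq.two}
\text{a box cuts at most two members of a family of disjoint windows.}
\end{align}
The \emph{wear} of $W$ at time $t$ is
\begin{align*}
\omega_t(W)=\eta\sum_{t'<t}\ \sum_{A\in\mathcal L_{t'}:\,A\text{ cuts }W}|w(A)|.
\end{align*}
The values of $\wf_t$ at the sample points of $W$ differ by at most $\omega_t(W)$.

\begin{lem}\label{lem.protect}
Let $W$ be guarded with margin $2$ for $Y$. If the values of $\wf_t$ at the sample points of $W$ differ by at most $v$, then the target is contained in a leaf of round $t$.
\end{lem}

\begin{proof}
Let $c_t$ be one of these values. Define $\widetilde Z_\nu$ like $Z_\nu$, with $Y_i$ replaced by $Y_i-\wf_t(X_i)+c_t$. As $H(W)\leq2Lm$,
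\begin{align}\label{eq.pert}
|\widetilde Z_\nu-Z_\nu|\leq1\quad\text{on }J_R.
\end{align}
Suppose that a node $A$ contains all sample points of the blocks with $|j|\leq r_k$, where $k\geq1$, and that it is split at $(\nu,\tau)$. On $J_{r_k}$, the function $G(A_u)+c_tH(A_u)$ equals $\sqrt m\,\widetilde Z_\nu(u)$ plus a constant. If $\tau\in J_{r_{k-1}}$, Lemma \ref{lem.split} shows that
\begin{align*}
u\mapsto\kappa\sqrt m\,\widetilde Z_\nu(u)+(\beta-\kappa c_t)H(A_u)
\end{align*}
attains its maximum over $J_{r_k}$ at $\tau$. By Definition \ref{def.guard} and \eqref{eq.pert}, the first term is strictly larger at a point $u'<\tau$ and at a point $u''>\tau$. The second term is monotone in $u$, which gives a contradiction.

Hence $\tau\notin J_{r_{k-1}}$, and one child contains all sample points of the blocks with $|j|\leq r_{k-1}$. Start at the root with $k=s$. Since the depth is at most $s$, the sample points of the target are never separated. Lemma \ref{lem.gap} yields the assertion.
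\end{proof}

The following lemma reduces the lower bounds to a count of worn windows when the data are pure noise.

\begin{lem}\label{lem.hide}
Let $0<\delta\leq1/2$, $0<a\leq\delta^2/2$ and $\Delta\in(0,\infty]$, and let $m$ be sufficiently large in terms of $s$ and $\delta$. Consider $K\geq1$ disjoint windows and a finite set $\Theta'$ of tuning parameters. Run the algorithm on $Y=\eps$ for each $\theta\in\Theta'$. Let $M$ be the number of windows that are guarded with margin $3$ and satisfy $\omega_t(W)>v$ in some run at some time $t$ with $D_t<\Delta$.

If $\E M\leq\delta K$, then one of the targets $Q$ has the following property. Under $f_0=a\chi_Q$, with probability at least $1-5\delta$,
\begin{align}\label{eq.alt}
\text{for all }\theta\in\Theta'\text{ and }t\geq0,\quad\wf_t^{\,\theta}\text{ is constant on }Q\ \text{ or }\ D_t\geq\Delta.
\end{align}
\end{lem}

\begin{proof}
Choose a window $W$ that is counted in $M$ with probability at most $\delta$, and let $Q$ be its target. Let $\mathcal X$ be the event that $W$ is regular and
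\begin{align}\label{eq.bal}
a\Big|\sum_{i:X_{i\nu}<u}\chi_Q(X_i)\Big|\leq\delta\sqrt m\qquad\text{for all }\nu\text{ and }u.
\end{align}
By Chebyshev's inequality, $W$ is regular with probability at least $1-\delta$ for large $m$. Given the blocks of all sample points and their $\nu$-th coordinates, the values $\chi_Q(X_i)$ for $X_i\in Q$ are independent random signs. By Kolmogorov's inequality, the probability that $W$ is regular and \eqref{eq.bal} fails is at most $4a^2/\delta^2\leq\delta$. Together with Lemma \ref{lem.guard}, the following event has probability at least $1-4\delta$: $\mathcal X$ holds, $W$ is guarded with margin $3$ for $\eps$, and $W$ is not counted in $M$. We work on this event.

Let $\bar f$ be the mean of $f_0=a\chi_Q$ over the sample points in $Q$, and put
\begin{align*}
Y'=\eps+f_0-\bar f\,\1_Q.
\end{align*}
The vectors $Y'$ and $\eps$ agree outside $Q$ and have the same sum over $Q$. Their functions $Z_\nu$ agree outside $J_0$ and, by \eqref{eq.bal}, differ by at most $2\delta\leq1$ on $J_0$. Thus $W$ is guarded with margin $2$ for both vectors.

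Fix $\theta\in\Theta'$, and let $T\leq\infty$ be the first time at which $D_t\geq\Delta$ in the run on $\eps$. We claim that for all finite $t\leq T$, the runs on $\eps$ and $Y'$ have the same fit $\wf_t$, and that it is constant on $Q$. This is clear for $t=0$. Suppose that it holds for some $t<T$. Then $\omega_t(W)\leq v$ in the run on $\eps$. By Lemma \ref{lem.protect}, neither run divides $Q$ in round $t$.

Consider a node common to both trees. Its score is the same in both runs, and so is the value of every candidate split that keeps the sample points of $Q$ together. Both runs perform only splits of this kind. Hence, if one run splits the node, so does the other, and each of the two selected splits is a maximizer in both runs. The tie-breaking rule makes them equal. So the two trees coincide, and so do their leaf weights. This proves the claim.

If $T<\infty$, then $D_T=2\langle Y,\wf_T\rangle-\|\wf_T\|^2$ is also the same in both runs. Since $D_t$ is nondecreasing, \eqref{eq.alt} holds for the data $(X,Y')$.

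Finally, given the covariates, $Y'$ and $\eps+f_0$ are normal vectors with identity covariance. On $\mathcal X$, their means have distance $|\bar f|\sqrt{H(Q)}\leq\sqrt2\,\delta$. Their total variation distance is then at most $\delta$. Passing from $Y'$ to $\eps+f_0$ therefore lowers the probability by at most $\delta$.
\end{proof}

\section{Proofs}\label{sec.proofs}

We need two bounds for functions of the form
\begin{align}\label{eq.g}
g=w_0+\sum_{\ell\geq1}w_\ell\1_{A_\ell},\qquad V(g):=\sum_{\ell\geq1}|w_\ell|,
\end{align}
where the sum is finite and the $A_\ell$ are boxes. The number $V(g)$ refers to the given representation, so that $V(\wf_t)=V_t$. The first bound uses the range tree decomposition \cite{Ben80} and the second uses sparse grids \cite{BG04}. Throughout, $n$ is sufficiently large.

\begin{lem}\label{lem.noise}
Let $\alpha_*\in[n^{1/100},n^{1/2}]$ and $\Gamma^2=Cn\alpha_*^{-2}\log^3n$, with $C$ a large absolute constant. With probability $1-O(1/n)$, all $g$ of the form \eqref{eq.g} satisfy
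\begin{align*}
2\langle\eps,g\rangle\leq2\Gamma\|g\|+\alpha_*V(g).
\end{align*}
On this event, for every $\theta$ with $\alpha\geq\alpha_*$ and every $t$,
\begin{align}\label{eq.Vt}
\alpha V_t\leq(\Gamma+\|f_0\|)^2.
\end{align}
\end{lem}

\begin{proof}
Condition on the covariates. Put $p=1+\lceil\log_2n\rceil$ and $h=\lfloor\alpha_*^2/(512p\log n)\rfloor\geq1$. Rank the sample points by their first coordinate, breaking ties by index, and consider the $p$ levels of dyadic intervals of ranks. Within each dyadic interval, sort the points by their second coordinate and form consecutive groups of $h$ points, discarding the remainder. Let $\Pi$ be the orthogonal projection in $\R^n$ onto the span of the constants and all group indicators. Its rank is at most $1+pn/h$. The chi-squared tail bound gives $\|\Pi\eps\|\leq\Gamma$ with probability at least $1-1/n$.

The sample points in a quadrant $A=\{x_1<u_1,x_2<u_2\}$ form a disjoint union of initial segments of at most $p$ of the sorted dyadic intervals. Hence $\|\1_A-\Pi\1_A\|^2\leq ph$. Quadrants determine at most $(n+1)^2$ subsets of the sample. With probability $1-O(1/n)$, all of them satisfy
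\begin{align*}
|\langle\eps,\1_A-\Pi\1_A\rangle|\leq\sqrt{8ph\log n}\leq\alpha_*/8.
\end{align*}
On the sample, the indicator of a box is a signed sum of at most four quadrant indicators. The first assertion follows from $\langle\eps,g\rangle=\langle\Pi\eps,g\rangle+\langle\eps,g-\Pi g\rangle$. By Lemma \ref{lem.basic} (i),
\begin{align*}
2\alpha V_t\leq D_t=2\langle\eps+f_0,\wf_t\rangle-\|\wf_t\|^2
\leq\alpha V_t+2(\Gamma+\|f_0\|)\|\wf_t\|-\|\wf_t\|^2,
\end{align*}
which implies \eqref{eq.Vt}.
\end{proof}

\begin{lem}\label{lem.transfer}
Let $P=P_*$. With probability tending to one, all $g$ of the form \eqref{eq.g} satisfy
\begin{align*}
\sum_{i:X_i\in Q_*}|g(X_i)|\lesssim n\log n\int_{Q_*}|g|\,dP+V(g)\log^3n.
\end{align*}
\end{lem}

\begin{proof}
Identify $Q_*$ with $[0,1)^2$. Choose the integer $p$ such that $\mu=nP(Q_*)2^{-p}$ lies in $[\log^2n,2\log^2n)$. By Chernoff's inequality, with probability tending to one, every dyadic rectangle of area $2^{-p}$ contains at most $2\mu$ sample points.

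Let $E_k$ denote averaging over the dyadic intervals of length $2^{-k}$, and put $E_{-1}=0$. For $k=0,\ldots,p$, define $T_k=(E_k-E_{k-1})\otimes E_{p-k}$. The function $T_kg$ is constant on the dyadic rectangles of size $2^{-k}\times2^{k-p}$. Therefore,
\begin{align*}
\sum_{i:X_i\in Q_*}|T_kg(X_i)|\leq2n\int_{Q_*}|T_kg|\,dP\leq4n\int_{Q_*}|g|\,dP.
\end{align*}
The operator $T=\sum_kT_k$ reproduces constants. For indicators $e,e'$ of intervals,
\begin{align*}
e\otimes e'-T(e\otimes e')=(e-E_pe)\otimes e'+\sum_{k=0}^p(E_k-E_{k-1})e\otimes(e'-E_{p-k}e').
\end{align*}
Each of these $p+2$ terms is bounded by one and supported on at most eight dyadic rectangles of area $2^{-p}$. The sum of $|g-Tg|$ over the sample points in $Q_*$ is thus at most $16(p+2)\mu V(g)$. Since $p\lesssim\log n$, the assertion follows.
\end{proof}

It suffices to prove the two lower bounds for $\delta\leq1/2$ and with probability $1-6\delta$.

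\begin{proof}[Proof of Theorem \ref{thm.cont}]
Put $\alpha_1=n^{1/100}$, $\alpha_2=n^{3/10}\log n$ and $a=\min(\delta^2/2,V/16)$. We treat three ranges of $\alpha$. The first determines $f_0$.

\medskip
\textbf{The case $\alpha\geq\alpha_2$:} Choose the generation $k$ for which $m=n\rho4^{-k}$ satisfies
\begin{align*}
\frac{n^{2/5}}{|\Theta|\log^3n}\leq m<\frac{4n^{2/5}}{|\Theta|\log^3n}.
\end{align*}
Then $m\to\infty$, and this generation contains $K=\lfloor N_k/L\rfloor\gtrsim\sqrt{n/m}/\log^2n$ disjoint windows. We apply Lemma \ref{lem.hide} with $\Delta=\infty$ and $\Theta'=\{\theta\in\Theta:\alpha\geq\alpha_2\}$.

For pure noise, \eqref{eq.Vt} with $\alpha_*=\alpha_2$ gives $\sup_tV_t\lesssim n^{1/10}$ for all $\theta\in\Theta'$, with probability $1-O(1/n)$. By \eqref{eq.two}, the wear of all windows in one run adds up to at most $2V_t$. On this event,
\begin{align*}
\frac MK\lesssim\frac{|\Theta|\,n^{1/10}}{vK}\lesssim\frac{|\Theta|\,m\log^2n}{n^{2/5}}\lesssim\frac1{\log n}.
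\end{align*}
As $M\leq K$ always, we obtain $\E M\leq\delta K$. Let $f_0=a\chi_Q$ be the function supplied by Lemma \ref{lem.hide}. By \eqref{eq.miss}, with probability at least $1-5\delta$,
\begin{align*}
\|\wf_t^{\,\theta}-f_0\|_P^2\geq\frac{a^2m}n\geq\frac{a^2n^{-3/5}}{|\Theta|\log^3n}\qquad\text{for all }\theta\in\Theta'\text{ and all }t.
\end{align*}
We keep this $f_0$. The events used below have probability tending to one and do not depend on $\theta$. In particular, we may assume $\|f_0\|^2\leq2m$.

\medskip
\textbf{The case $\alpha_1<\alpha<\alpha_2$:} Sort the sample points in $Q_*$ by their first coordinates, which are almost surely distinct. Form consecutive groups of $h$ points. Call a group $B$ \emph{noisy} if $|\sum_{X_i\in B}\eps_i|\geq\sqrt h$. Given the covariates, the groups are noisy independently, each with probability greater than $0.3$. By Hoeffding's inequality and a union bound, with probability tending to one, there are $\gtrsim n/h$ noisy groups for every integer $h\leq n^{2/3}$.

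Take $h=\lceil36\alpha^2\rceil\leq n^{2/3}$. Each group consists of all sample points in some vertical strip. By Lemma \ref{lem.basic} (iii), all groups satisfy $|G(B)|\leq3\alpha\leq\sqrt h/2$ for large $t$. Since $f_0$ vanishes on $Q_*$,
\begin{align}\label{eq.noisy}
\sum_{X_i\in B}|\wf_t(X_i)|\geq\frac{\sqrt h}2\qquad\text{for every noisy group }B.
\end{align}
Summing over the groups gives $\sum_{X_i\in Q_*}|\wf_t(X_i)|\gtrsim n/\alpha$. On the other hand, \eqref{eq.Vt} with $\alpha_*=\alpha_1$ yields
\begin{align*}
V_t\log^3n\lesssim\frac{n^{49/50}\log^6n}\alpha=o\Big(\frac n\alpha\Big).
\end{align*}
Lemma \ref{lem.transfer} now shows that $\int_{Q_*}|\wf_t|\,dP\gtrsim1/(\alpha\log n)$. By the Cauchy-Schwarz inequality, for all large $t$,
\begin{align*}
\|\wf_t-f_0\|_P^2\gtrsim\frac1{\alpha_2^2\log^2n}=\frac{n^{-3/5}}{\log^4n}.
\end{align*}

\medskip
\textbf{The case $\alpha\leq\alpha_1$:} Here the fit may interpolate the data, and we use blocks that contain a single sample point. Choose the generation $k'$ with $\mu=n\rho4^{-k'}\in[n^{-1/25},4n^{-1/25})$. Since $k'\neq k$, the function $f_0$ vanishes on its blocks. The number of sample points in this generation is binomial with mean
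\begin{align*}
U=\mu N_{k'}\asymp n^{12/25}/\log^2n.
\end{align*}
Divide these points into groups as before, now with $h=\lceil36\alpha_1^2\rceil\asymp n^{1/50}$. The expected number of these points that share their block with another sample point is at most $\mu U=o(U/h)$. By the inequalities of Chebyshev, Markov and Hoeffding, with probability tending to one, there are $\gtrsim U/h$ noisy groups all of whose points are alone in their blocks.

For large $t$, \eqref{eq.noisy} holds again, so $\sum_{X_i\in B}\wf_t(X_i)^2\geq1/4$ for each such group. By Lemma \ref{lem.gap}, $\wf_t$ is constant on every block with exactly one sample point. Each block of this generation has probability $\mu/n$. Consequently,
\begin{align*}
\|\wf_t-f_0\|_P^2\gtrsim\frac\mu n\cdot\frac Uh\asymp\frac{n^{-29/50}}{\log^2n}\geq n^{-3/5}.
\end{align*}
The three cases together prove the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.disc}]
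Put $m=n/N\leq N$. Let $\mathcal E$ be the event that every atom carries between $m/8$ and $m/2$ sample points. By Chernoff's inequality, it has probability $1-O(1/n)$. On $\mathcal E$, every function $g$ satisfies
\begin{align}\label{eq.equiv}
\frac n2\|g\|_P^2\leq\|g\|^2\leq2n\|g\|_P^2.
\end{align}

(i) The function $g=\widetilde f-f_0$ has a representation with $V(g)\leq2V$, and $\|g\|^2\leq2\langle\eps,g\rangle$. Lemma \ref{lem.noise} with $\alpha_*=n^{1/3}\log n$ gives
\begin{align*}
\|g\|^2\leq4\Gamma^2+4\alpha_*V\lesssim n^{1/3}\log n
\end{align*}
with probability $1-O(1/n)$. Now use \eqref{eq.equiv}, and $|g|\leq2V$ on the exceptional events.

\medskip
(ii) The design contains $K=\lfloor N/L\rfloor$ disjoint windows. We first show that wearing down a guarded window requires a fixed decrease of the training loss, even if $\alpha=0$.

Assume $\mathcal E$. Let $W$ be guarded with margin $3$, let $\omega_t(W)\leq v$, and let $A^*\in\mathcal L_t$ cut $W$. We claim that
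\begin{align}\label{eq.cost}
\sqrt m\,\eta|w(A^*)|\leq2^s\sqrt{17L}\,(D_{t+1}-D_t).
\end{align}
Take $c_t$ and $\widetilde Z_1$ as in \eqref{eq.pert}, and choose $\kappa\in\{-1,1\}$ with $\kappa c_t\leq0$. By Definition \ref{def.guard}, there is $u''>z$ in $J_R$ with $\kappa\widetilde Z_1(u'')\geq1$. All sample points of the strip $B=[z,u'')\times\R$ lie in $W$, and
\begin{align}\label{eq.strip}
\kappa G(B)=\kappa\sqrt m\,\widetilde Z_1(u'')-\kappa c_tH(B)\geq\sqrt m.
\end{align}

The nodes of depth $s-1$ and the leaves of smaller depth partition the plane into at most $2^{s-1}$ boxes. Each box $A$ of this partition has at most $H(A^*)$ sample points on at least one side of $W$. To see this, suppose first that $A$ contains $A^*$. Then $A^*$ is either $A$ itself or a part of $A$ that meets $W$. So it includes all sample points of $A$ to the left of $W$, or all those to the right. If instead $A$ is disjoint from $A^*$, then $A$ does not contain $W$, and hence has no sample points on one side of $W$.

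The set $A\cap B$ is a difference of two lower parts of $A$ in the first coordinate, and also of two upper parts. For one of these representations, both parts contain at most $H(A^*)+H(W)$ sample points. On $\mathcal E$ we have $H(A^*)\geq m/8$, so this number is at most $17L\,H(A^*)$. Summing the bound of Lemma \ref{lem.basic} (ii) over the partition and using \eqref{eq.strip},
\begin{align*}
\sqrt m\leq2^s\Big(\alpha+\sqrt{17L\,S_t\,(H(A^*)+\lambda)}\Big).
\end{align*}
Multiply by $\eta|w(A^*)|$, and observe that $w(A^*)^2(H(A^*)+\lambda)=\phi(A^*)\leq S_t$. Lemma \ref{lem.basic} (i) then gives \eqref{eq.cost}.

We can now bound the quantity $M$ in Lemma \ref{lem.hide}, with $\Theta'=\Theta$. Consider one run on pure noise. Inequality \eqref{eq.cost} applies to every contribution to the wear of a guarded window, up to and including the round in which the wear first exceeds $v$. By \eqref{eq.two}, a round has at most $2^{s+1}$ pairs of a leaf and a window cut by it. Sum \eqref{eq.cost} over these contributions in the rounds with $D_{t+1}<\Delta$. The number of guarded windows with $\omega_t(W)>v$ at some time with $D_t<\Delta$ is then $\lesssim\Delta/(\sqrt m\,v)=2L\Delta$. Hence $M\lesssim|\Theta|\Delta$ on $\mathcal E$.

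For a sufficiently small constant $c_1>0$, the choice $\Delta=c_1N/|\Theta|$ therefore ensures $\E M\leq\delta K$. Put
\begin{align*}
a=\min\Big(\frac{\delta^2}2,\ \frac V{16},\ \sqrt{\frac{c_1}{8|\Theta|}}\,\Big),
\end{align*}
and let $f_0=a\chi_Q$ be supplied by Lemma \ref{lem.hide}. Then \eqref{eq.alt} holds with probability at least $1-5\delta$.

On $\mathcal E$, we have $\|f_0\|^2\leq2a^2m\leq\Delta/4$. Since $\Delta\to\infty$, also $|\langle\eps,f_0\rangle|\leq\Delta/8$ with probability tending to one. Moreover, the functions on the atoms span a subspace of $\R^n$ of dimension at most $4N$. With probability tending to one, the projection of $\eps$ onto it has squared norm at most $8N$. We work on the intersection of all these events, which has probability at least $1-6\delta$.

Fix $\theta\in\Theta$ and $t\geq0$, and let $g=\wf_t^{\,\theta}-f_0$. If $\wf_t^{\,\theta}$ is constant on $Q$, then \eqref{eq.miss} gives
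\begin{align*}
\|g\|_P^2\geq\frac{a^2}N\gtrsim\frac{n^{-1/2}}{|\Theta|}.
\end{align*}
Otherwise, \eqref{eq.alt} shows that
\begin{align*}
\Delta\leq D_t=2\langle\eps,g\rangle-\|g\|^2+2\langle\eps,f_0\rangle+\|f_0\|^2\leq2\sqrt{8N}\,\|g\|+\frac\Delta2.
\end{align*}
Thus $\|g\|^2\geq\Delta^2/(128N)$, and \eqref{eq.equiv} yields
\begin{align*}
\|g\|_P^2\geq\frac{c_1^2N}{256\,n|\Theta|^2}\gtrsim\frac{n^{-1/2}}{|\Theta|^2}.
\end{align*}
This completes the proof.
\end{proof}

\end{document}
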